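# Which Conditional Functionals Can Be Learned in Polynomial Time? A Theoretical Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean, quantile and modal regression each estimate one functional of the conditional distribution. The first two are convex problems, whereas the learning theory of the third concerns the global maximizer of a nonconvex objective. This paper studies an arbitrary vector-valued functional whose value is a function of norm at most $B$ in a reproducing kernel Hilbert space. The covariate distribution is unrestricted, and the rest of the conditional law may vary arbitrarily with the input. For functionals of bounded range and for additive models with tight noise, we characterize statistical learnability by a pairwise testing condition. We prove that the same condition gives an algorithm that is polynomial in $B$ at every fixed accuracy. If an estimating equation is valid merely near the truth, the algorithm is polynomial in the inverse accuracy too. This covers nonconvex M-estimation and modal regression with multimodal noise on Markov-dependent observations. Statistical query lower bounds show that the exponent must depend on the functional and, in general, on the accuracy.

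## 1 Introduction

Consider the regression model
$$Y=f^*(X)+\epsilon .$$
The target $f^*$ acquires a meaning only when we specify which conditional laws the noise may have. Zero mean, zero median and zero mode are three such choices, or *regression protocols*. Many others are in use, such as the minimizers of redescending losses and the parameters of a conditional likelihood. In each case one would like to model the chosen functional alone and leave the rest of the conditional law unspecified.

Modal regression shows the difficulty. Wang et al. (2017) and Feng, Fan and Suykens (2020) obtained learning rates for independent data. Gong et al. (2022) treated $m$ observations of a Markov chain with spectral gap $\gamma$, with a best rate of order $(\gamma m)^{-1/5}$. These guarantees concern a global maximizer, while the available half-quadratic and EM iterations are local (Yao and Li 2014). If the noise has a second local mode at $t$, then $f^*+t$ is a spurious local maximizer even of the population objective. Ota, Kato and Hara (2019) avoid nonconvexity, at the price of modeling all conditional quantiles.

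Algorithmic guarantees for other nonconvex regression problems fall roughly into three groups.

- The first restricts the design and the shape of the noise (Loh 2017; Mei, Bai and Montanari 2018; Compton and Schramm 2026).
- The second allows general covariates but needs an estimating equation that points toward the truth from everywhere (Kakade et al. 2011; Juditsky and Nemirovski 2019; Diakonikolas, Park and Tzamos 2021; Zhu, Lee and Xie 2025).
- The third approximates the nonlinearity by a polynomial and uses powers of the kernel (Shalev-Shwartz, Shamir and Sridharan 2011; Goel et al. 2017). The degree then grows with both the inverse accuracy and the range of the target.

This paper treats all protocols of bounded range, and all additive protocols with tight noise, by a single method. We prove that such a protocol is learnable in polynomial time at each fixed accuracy whenever it is learnable at all (Theorem 2). No loss function is required. Behind this is a local-to-global principle (Theorem 1): an estimating equation that works near the truth, together with identifiability at one fixed scale, yields a fully polynomial algorithm. To our knowledge both statements are new. For scalar modal regression with a nondegenerate global mode, they give a computable estimator with rate $(\gamma m)^{-2/(5+s)}$, where $s\le2$ is the capacity exponent.

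We borrow tests between convex sets of laws (Kraft 1955; Birgé 2006), moment relaxations (Lasserre 2001), the kernel powers mentioned above, and antisymmetric games as used for dueling bandits (Dudík et al. 2015). The new ingredient is the polynomial (6). Its approximation error is proportional to the current estimation error, so its degree need not grow with the inverse accuracy or the range of the target.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Model and Methodology

### 2.1 Model Setup

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, fix $q\ge1$, and write $Ph=\int h\,dP$.

**Definition 1.** A *protocol* is a family $(\mathcal P_\theta)_{\theta\in\mathbb R^q}$ of possibly empty sets of probability laws on $\mathcal Y$. Let $R\ge1$. The protocol is

- *bounded* if $\mathcal P_\theta=\emptyset$ for $|\theta|>R$;
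- *additive* if $\mathcal Y=\mathbb R^q$, each $\mathcal P_\theta$ is the translate of $\mathcal P_0$ by $\theta$, and $P(|Y|\le R)\ge7/8$ for all $P\in\mathcal P_0$.

One should read $\mathcal P_\theta$ as the set of admissible laws on which the functional equals $\theta$. Every protocol below is bounded or additive. Put $y^\circ=0$ in the first case and $y^\circ=y$ in the second, so that
$$P(|Y^\circ-\theta|\le R)\ge 7/8\qquad(P\in\mathcal P_\theta).\tag{1}$$
No moment of the noise is assumed.

Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. Let $B\ge R$. An *instance* is a law $\rho$ on $\mathcal X\times\mathcal Y$ together with a function $f^*\in\mathcal H_K^q$ such that
$$\sum_{l=1}^q\|f^*_l\|_K^2\le B^2,\qquad \rho(\cdot\mid x)\in\mathcal P_{f^*(x)}\ \text{ for almost every }x .$$
The error of $f$ is $\|f-f^*\|_\rho^2=\int|f-f^*|^2d\rho_{\mathcal X}$.

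The protocol is *learnable* if, for all $B$ and $\varepsilon>0$, there is an $m$ with the following property. For every kernel, some estimator based on $m$ independent observations has expected error at most $\varepsilon$ on every instance. This definition places no limit on computation.

### 2.2 Markovian Process

The observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ form a stationary Markov chain with transition kernel $\mathsf P$ and invariant law $\rho$. Reversibility is not needed.

**Definition 2.** The chain has *absolute spectral gap* at least $\gamma$ if $\mathsf P$ has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\rho)$. An integer $\tau\ge1/\gamma$ is a *mixing length* if
$$\int\|\mathsf P^\tau(z,\cdot)-\rho\|_{TV}\,d\rho(z)\le m^{-2}.$$

Independent observations have $\gamma=\tau=1$. For a fixed uniformly ergodic chain with a gap, one can take $\tau=O(\log m)$.

### 2.3 Lifted Kernel Regression with Markov-Dependent Observations

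We estimate $f^*$ together with its monomials up to a degree $k$. Let $J$ be the number of multi-indices $\alpha$ with $1\le|\alpha|\le k$, and define
$$\Phi(t)=\Big(t,\ \Big(\frac{B\,(t/B)^\alpha}{k\sqrt J}\Big)_{2\le|\alpha|\le k}\Big)\in\mathbb R^J .$$
This map is $\sqrt2$-Lipschitz on $\{|t|\le B\}$.

Let $\mathbb H=\bigoplus_\alpha\mathcal H_{K^{|\alpha|}}$, where $K^j$ is the pointwise power of $K$. The inequality $\|fg\|_{K_1K_2}\le\|f\|_{K_1}\|g\|_{K_2}$ (Aronszajn 1950) gives
$$u^*:=\Phi\circ f^*\in\mathbb H,\qquad\|u^*\|_{\mathbb H}^2\le2B^2 .$$
Let $E_x:\mathbb H\to\mathbb R^J$ denote evaluation at $x$. It has norm at most one.

Put $T=\lfloor m/(2\tau)\rfloor$ and $I_n=\{(2n-2)\tau+1,\dots,(2n-1)\tau\}$. Given a field $V:\mathbb R^J\times\mathcal Y\to\mathbb R^J$ and $\lambda>0$, start from $u_1=0$ and $A_0=\lambda TI$. For $n=1,\dots,T$, set
$$g_n=\frac1\tau\sum_{i\in I_n}E_{x_i}^*V(u_n(x_i),y_i),\qquad\Sigma_n=\frac1\tau\sum_{i\in I_n}E_{x_i}^*E_{x_i},$$
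$$A_n=A_{n-1}+\Sigma_n,\qquad u_{n+1}=u_n+A_n^{-1}g_n .$$
The estimator $f_{\mathbf z}$ consists of the first $q$ coordinates of $T^{-1}\sum_{n\le T}u_n$, projected pointwise onto the ball of radius $B$.

This recursion is a blocked form of the online Newton step (Hazan, Agarwal and Kale 2007; Calandriello, Lazaric and Valko 2017). Each iterate is a kernel expansion over the sample, and each step solves a linear system of size at most $Jm$. Running times count real arithmetic operations and evaluations of $K$, of the score $\psi$ below, and of a fixed finite list of tests that does not depend on $B$ or $m$.

## 3 Theoretical Assessments

**Definition 3.** A protocol is *separated at scale $r$* if there is $\kappa>0$ with the following property. For all $c,c'\in\mathbb R^q$ with $|c-c'|\ge r$, some measurable $h:\mathcal Y\to[-1,1]$ satisfies
$$Ph\ge\kappa\quad(P\in\mathcal P_\theta,\ |\theta-c|\le\kappa),\qquad Ph\le-\kappa\quad(P\in\mathcal P_\theta,\ |\theta-c'|\le\kappa).$$
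The protocol is *separated* if this holds for every $r>0$.

The property persists when $\kappa$ decreases. For $\kappa\le1/4$, pairs with $|c-c'|>3R$ always have a test: by (1), it suffices to ask which of $c,c'$ is closer to $y^\circ$.

**Assumption 1** (Dependence). The chain has absolute spectral gap at least $\gamma>0$ and mixing length $\tau$.

**Assumption 2** (Identifiability at one scale). The protocol is separated at scale $r/2$.

**Assumption 3** (Local score). There are a measurable $\psi:\mathbb R^q\times\mathcal Y\to\mathbb R^q$ and numbers $L,\beta,v\ge0$ such that, for all $a,\theta$ and $P\in\mathcal P_\theta$,
$$|P\psi(a,\cdot)|\le L,\qquad P|\psi(a,\cdot)|^2\le v,$$
$$\langle P\psi(a,\cdot),\theta-a\rangle\ge|\theta-a|^2-\beta\quad\text{whenever }|\theta-a|\le2r .$$

Beyond distance $2r$, the score may point in any direction. The choice $\psi=0$, $\beta=4r^2$ is always allowed, so Assumption 3 is a restriction only when a smaller $\beta$ is wanted.

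We measure capacity by $\mathcal D_j(\lambda)=\log\det(I+L_{K^j}/\lambda)$, where $L_{K^j}$ is the integral operator of $K^j$ on $L^2(\rho_{\mathcal X})$. Its trace is at most one, so $\mathcal D_j(\lambda)\le1/\lambda$ always holds. If the unit ball of $\mathcal H_K$ has empirical entropy $O(\eta^{-s})$ with $s<2$, the type of condition used by Gong et al. (2022), then $L_K$ has eigenvalues $O(i^{-2/s})$ (Steinwart, Hush and Scovel 2009). In that case $\mathcal D_1(\lambda)=O(\lambda^{-s/2})$.

The next proposition supplies the field $V$. After lifting, it points toward the truth from every state.

**Proposition 1.** *Under Assumptions 2 and 3, there are $k$ and $C_0\ge1$, depending only on the protocol, $r$ and $L$, such that the following holds with $G=C_0B^k$. There is a field*
$$V(u,y)=20\,\big(\psi(a(u),y),0\big)+U(u,y),$$
*computable in time polynomial in $B$ and $m$, which satisfies, for all $u\in\mathbb R^J$, $|\theta|\le B$ and $P\in\mathcal P_\theta$,*
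$$\langle PV(u,\cdot),\Phi(\theta)-u\rangle\ge|\Phi(\theta)-u|^2-20\beta-12G/m,\tag{2}$$
$$|U(u,y)|+20L\le16G+4|\Phi(\theta)-u| .\tag{3}$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are an absolute constant $c_0$, and constants $k,C_1$ depending only on the protocol, $r$ and $L$, such that for $c_0\tau/m\le\lambda\le1$ and every instance,*
$$\mathbb E\|f_{\mathbf z}-f^*\|_\rho^2\le c_0\Big(\beta+\lambda B^2+\frac{v\,\mathcal D_1(\lambda)}{\gamma m}\Big)+C_1\frac{\tau B^{2k}}{m}\Big(1+\max_{j\le k}\mathcal D_j(\lambda)\Big).\tag{4}$$
*The estimator is computed in time polynomial in $B$ and $m$.*

**Remark 1.** The first bracket is the usual sum of bias, regularization error and variance for a kernel method driven by $\psi$. The whole cost of the global search lies in the last term. The degree $k$ does not depend on $B$, $m$, $\beta$ or $v$.

**Theorem 2.** *Suppose the laws of a bounded or additive protocol have densities with respect to a common $\sigma$-finite measure. The following are equivalent.*

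*(a) The protocol is learnable.*

*(b) The protocol is separated.*

*(c) For each $\varepsilon>0$ there are $C$ and $k$ such that, for every $B$, kernel and instance, and every chain satisfying Assumption 1, the estimator $f_{\mathbf z}$ has expected error at most $\varepsilon$ once $m\ge C\tau B^{2k+2}$. It runs in time polynomial in $B$ and $m$.*

*The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold without the assumption on densities.*

For compact convex classes, separation reduces to identifiability.

**Corollary 1.** *Let $\mathcal Y$ be Polish. Suppose the sets $\mathcal P_\theta$ are convex and pairwise disjoint, and $\{(\theta,P):|\theta|\le5R,\ P\in\mathcal P_\theta\}$ is compact for weak convergence. Then (c) holds.*

**Remark 2.** Convexity of the level sets is the classical necessary condition for a functional to minimize an expected loss (Gneiting 2011). It is not sufficient, and the mode is the standard counterexample (Heinrich 2014). Under compactness it is nevertheless sufficient for polynomial-time regression. In the other direction, the conditional variance with an unspecified mean is not learnable, because mixing two laws of equal variance can change the variance.

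Say that $F$ has a *regular minimum* at $\theta$, with constants $r,\mu,\Delta>0$, if
$$\langle\nabla F(t),t-\theta\rangle\ge\mu|t-\theta|^2\quad(|t-\theta|\le2r),\qquad F(t)\ge F(\theta)+\Delta\quad(|t-\theta|\ge2r).$$
There may be any number of other local minima. In the next two corollaries these constants are common to all laws of the protocol, $s\in(0,2]$, and $C$ is independent of $B,m,\gamma,\tau$. Every kernel satisfies the capacity hypotheses with $s=2$ and $c_s=1$.

**Corollary 2** (Nonconvex M-estimation). *Let $\ell(t,y)$ be differentiable in $t$ with $|\nabla_t\ell|\le L_0$. Suppose $t\mapsto P[\ell(t,\cdot)-\ell(0,\cdot)]$ has a regular minimum at $\theta$ for each $P\in\mathcal P_\theta$. If $\mathcal D_j(\lambda)\le c_s\lambda^{-s/2}$ for $j\le k$, then for large $m/\tau$,*
$$\mathbb E\|f_{\mathbf z}-f^*\|_\rho^2\le CB^{2k}(\tau/m)^{2/(2+s)} .$$

**Corollary 3** (Modal regression). *Consider an additive protocol in which each noise density $p$ is twice continuously differentiable, the quantities $p,|\nabla p|,\|\nabla^2p\|$ are at most $L_0$, and $-p$ has a regular minimum at $0$. Let $\mathcal R(f)=\int p_{Y|X}(f(x)\mid x)\,d\rho_{\mathcal X}(x)$. If $\mathcal D_1(\lambda)\le c_s\lambda^{-s/2}$ and $\gamma\tau\le(\gamma m)^{1/5}$, then for large $\gamma m$,*
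$$\mathcal R(f^*)-\mathbb E\mathcal R(f_{\mathbf z})\le\frac{L_0}2\,\mathbb E\|f_{\mathbf z}-f^*\|_\rho^2\le CB^{2k}(\gamma m)^{-2/(4+q+s)} .$$

**Remark 3.** For $q=1$ the exponent lies between $2/7$ and $2/5$, against at most $1/5$ in Gong et al. (2022). The hypotheses differ: we add a regular mode, condition (1), a mixing length and positive semidefiniteness of $K$. In return, the estimator is computable and converges to $f^*$ itself. The noise may be skewed, heteroscedastic, multimodal and without a mean.

Finally we examine the exponent. A statistical query algorithm (Kearns 1998) chooses functions $g$ with $|g|\le1$ and receives each expectation $\int g\,d\rho$ up to an adversarial error $\zeta$.

**Theorem 3.** *For every $n\ge1$ there are $\varepsilon_n>0$ and a bounded protocol satisfying Assumptions 2 and 3 with $\beta=0$, for which the following holds. Any algorithm that makes $N_{\rm q}$ queries of tolerance $\zeta$, and attains error $\varepsilon_n$ with probability at least $1/2$ on every instance, has*
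$$N_{\rm q}\,\zeta^{-2}\ge\frac12\binom{\lfloor B^2\rfloor}{n}-1 .$$
*The union of these protocols is separated.*

**Remark 4.** In this model, the exponent of $B$ in Theorem 1 must therefore depend on the protocol. The union shows that the exponent in Theorem 2(c) must in general depend on $\varepsilon$.

## 4 Proofs

We begin with two standard facts and a polynomial form of the tests in Definition 3.

**Lemma 1** (Le Cam; see Kraft 1955). *Let $\mathcal C,\mathcal C'$ be convex sets of laws dominated by a $\sigma$-finite measure. If $\|P-P'\|_{TV}\ge2\kappa$ for all $P\in\mathcal C$ and $P'\in\mathcal C'$, where $\kappa\le1/2$, then some $h:\mathcal Y\to[-1,1]$ has $Ph\ge\kappa$ on $\mathcal C$ and $Ph\le-\kappa$ on $\mathcal C'$.*

**Lemma 2.** *Under Assumption 1, the joint law of the blocks indexed by $I_1,\dots,I_T$ is within total variation $1/m$ of the law of independent blocks with the same marginals. Moreover, if $F$ is Hilbert-valued with $\int F\,d\rho=0$, then*
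$$\mathbb E\Big\|\frac1\tau\sum_{i\in I_n}F(x_i,y_i)\Big\|^2\le\frac2{\gamma\tau}\int\|F\|^2d\rho .$$

The first claim is the blocking lemma of Yu (1994), which bounds the distance by $Tm^{-2}$. The second follows by summing the covariance bounds $(1-\gamma)^{|i-j|}\int\|F\|^2d\rho$.

Put $H=64R$. Let $M=R$ for a bounded protocol and $M=B$ for an additive one.

**Lemma 3.** *Let Assumption 2 hold and let $\delta>0$. There are an even $k\ge8$, independent of $B$, and functions $\Gamma_a(t,t',y)=-\Gamma_a(t',t,y)$ that are polynomials of degree at most $k-2$ in $(t,t')$, with the following properties. For $|a|,|\theta|,|t|\le M$ and $P\in\mathcal P_\theta$,*
$$P\Gamma_a(\theta,t,\cdot)\ge\mathbf 1\{|\theta-t|\ge r\}-\delta\Big(1+\frac{|\theta-a|^{k-2}+|t-a|^{k-2}}{H^{k-2}}\Big).\tag{5}$$
*Also $|\Gamma_a(t,t',y)|\le CB^{k-2}$ for $|a|,|t|,|t'|\le B$, with $C$ independent of $B$.*

*Proof.* Take $\kappa\le r/4$ from separation at scale $r/2$. Choose a finite continuous partition of unity $(\eta_i)$ on $\{|t|\le2H\}$, with $\eta_i$ supported within distance $\kappa$ of a point $c_i$. If $|c_i-c_j|\ge r/2$, let $h_{ij}=-h_{ji}$ be a test for $(c_i,c_j)$. Otherwise let $h_{ij}=0$. Define
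$$\Gamma^0(t,t',y)=\kappa^{-1}\sum_{i,j}\eta_i(t)\eta_j(t')h_{ij}(y).$$

Let $|\theta|,|t|\le2H$ and $P\in\mathcal P_\theta$. Every term of $P\Gamma^0(\theta,t,\cdot)$ is nonnegative. If $|\theta-t|\ge r$, every pair with nonzero weight has $|c_i-c_j|\ge r/2$. Hence $P\Gamma^0(\theta,t,\cdot)\ge\mathbf 1\{|\theta-t|\ge r\}$.

By the Weierstrass theorem, we can replace the $\eta_i$ by polynomials so that the resulting function $\Gamma$ is within $\delta$ of $\Gamma^0$ for $|t|,|t'|\le2H$ and all $y$. It remains antisymmetric, and its coefficients are bounded in $y$. Let $k_0$ be its degree. There is then a constant $C_\Gamma$ such that
$$|\Gamma(t,t',y)|\le C_\Gamma\Big(\frac{\varrho}{2H}\Big)^{k_0}\quad\text{whenever }\varrho=\max(|t|,|t'|)\ge2H .$$
Choose an even $k\ge\max(8,k_0+2)$ with $\delta2^{k-2}\ge C_\Gamma+1$. For $\varrho\ge2H$ we obtain $\Gamma\ge1-\delta(\varrho/H)^{k-2}$.

For an additive protocol set $\Gamma_a(t,t',y)=\Gamma(t-a,t'-a,y-a)$. The law of $Y-a$ belongs to $\mathcal P_{\theta-a}$, so the estimates inside and outside the ball give (5). For a bounded protocol set $\Gamma_a=\Gamma$, and only the inside estimate is needed. The last claim follows from the bounded coefficients. ∎

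### 4.1 Proof of Proposition 1

Apply Lemma 3 with $\delta^{-1}=20+10L/r$.

**Step I: A polynomial for each distribution of candidates.** Let $\nu$ be a finitely supported law on $\{|t|\le M\}$. Write $a$ for its mean and $b_j=\int|t-a|^jd\nu$. Let $\chi(y)=1$ if $|y^\circ-a|>31R$, and $\chi(y)=-1$ otherwise. Let $e(y)$ be the unit vector from $a$ toward $y^\circ$, or zero if these points coincide. Define
$$
\begin{aligned}
Q_y(t)={}&5\langle\psi(a,y),t\rangle-2|t-a|^2+\frac1\delta\int|t-t'|^2\,\Gamma_a(t,t',y)\,d\nu(t')\\
&+\frac4{H^{k-2}}\Big(4\chi(y)|t-a|^k+\frac{b_k}{3R}\langle e(y),t\rangle\Big).
\end{aligned}\tag{6}
$$
This is a polynomial of degree at most $k$ in $t$. We claim that, for $|\theta|\le M$ and $P\in\mathcal P_\theta$,
$$\int\Big(Q_y(\theta)-\int Q_y\,d\nu\Big)dP(y)\ge\int|t-\theta|^2d\nu(t)-5\beta .\tag{7}$$

**Step II: Proof of (7).** Put $D=|\theta-a|$, so that $\int|t-\theta|^2d\nu=D^2+b_2$. Let $\mathcal S_1,\dots,\mathcal S_4$ be the contributions of the four terms of (6) to the left side of (7). The first two are
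$$\mathcal S_1=5\langle P\psi(a,\cdot),\theta-a\rangle,\qquad\mathcal S_2=2b_2-2D^2 .$$

The third term of (6) has $\nu$-mean zero, by antisymmetry. Jensen's inequality gives
$$\int|\theta-t|^2\mathbf 1\{|\theta-t|\ge r\}\,d\nu\ge\int(|\theta-t|-r)_+^2\,d\nu\ge(D-r)_+^2 .$$
With $w=|t-a|$, we also have
$$|\theta-t|^2(D^{k-2}+w^{k-2})\le2(D^2+w^2)(D^{k-2}+w^{k-2})\le4(D^k+w^k).$$
Therefore (5) yields
$$\mathcal S_3\ge\frac{(D-r)_+^2}\delta-D^2-b_2-\frac{4(D^k+b_k)}{H^{k-2}} .$$

The fourth term pays for the last error. With $\xi=\langle Pe,\theta-a\rangle/(3R)$,
$$\mathcal S_4-\frac{4(D^k+b_k)}{H^{k-2}}=\frac4{H^{k-2}}\Big[(4P\chi-1)D^k+(\xi-4P\chi-1)b_k\Big].\tag{8}$$
If $D\ge3R$ and $|y^\circ-\theta|\le R$, the angle between $e(y)$ and $\theta-a$ has sine at most $1/3$. By (1), for $D\ge3R$,
$$\langle Pe,\theta-a\rangle\ge\Big(\frac78\cdot\frac{\sqrt8}3-\frac18\Big)D\ge\frac D2 .$$
Thus $\xi\ge-1$ for every $D$, and $\xi\ge5$ when $D\ge30R$. Condition (1) also gives $P\chi\le-3/4$ when $D\le30R$, and $P\chi\ge3/4$ when $D>32R$.

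It follows that the coefficient of $b_k$ in (8) is always nonnegative. The coefficient of $D^k$ is at least $-5$, and it is positive when $D>32R=H/2$. Hence (8) is at least $-20\cdot2^{-(k-2)}D^2\ge-D^2$. Adding the estimates,
$$\mathcal S_1+\dots+\mathcal S_4\ge\mathcal S_1+\frac{(D-r)_+^2}{\delta}-4D^2+b_2 .$$

If $D\le2r$, Assumption 3 gives $\mathcal S_1\ge5D^2-5\beta$. If $D>2r$, then $\mathcal S_1\ge-5LD$ and
$$\frac{(D-r)^2}\delta\ge\Big(5+\frac{5L}{2r}\Big)D^2\ge5D^2+5LD .$$
In both cases the sum is at least $D^2+b_2-5\beta$. This proves (7).

**Step III: The field.** Let $\mathcal N$ be a $1/m$-net of $\{|t|\le M\}$ with $O((Mm)^q)$ points, and let $\mathcal M$ be the convex hull of $\Phi(\mathcal N)$. Given $u\in\mathbb R^J$, compute its Euclidean projection $\bar u$ onto $\mathcal M$, together with a law $\nu$ on $\mathcal N$ such that $\bar u=\int\Phi\,d\nu$. This is a convex quadratic program of polynomial size. Let $a(u)$ be the mean of $\nu$.

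Expand the polynomial (6) as $Q_y(t)=\text{const}+\langle W(y),\Phi(t)\rangle$, and write $W=5(\psi,0)+W'$. The last three terms of (6) are $O(B^{k+1})$ on $\{|t|\le B\}$. Equivalence of norms for polynomials of degree $k$ in $t/B$ gives $|W'|=O(B^k)$. Choose $C_0$ so that $|W'|+5L\le G$. In particular, $|PW|\le G$.

Let $d=|\bar u-u|$, and let $\mathbf n=(\bar u-u)/d$, with $\mathbf n=0$ if $d=0$. Define
$$V(u,y)=4\big[W(y)+(G+d)\mathbf n\big].$$
The point $\Phi(\theta)$ lies within $\sqrt2/m$ of $\mathcal M$. The properties of the projection therefore give
$$\langle\mathbf n,\Phi(\theta)-u\rangle\ge d-\sqrt2/m,\qquad d\le|\Phi(\theta)-u|+\sqrt2/m .$$
The second inequality proves (3).

By (7), Jensen's inequality and the Lipschitz bound on $\Phi$,
$$\langle PW,\Phi(\theta)-\bar u\rangle\ge\tfrac12|\Phi(\theta)-\bar u|^2-5\beta .$$
Consequently,
$$
\begin{aligned}
\tfrac14\langle PV,\Phi(\theta)-u\rangle&\ge\tfrac12|\Phi(\theta)-\bar u|^2-5\beta-Gd+(G+d)\big(d-\sqrt2/m\big)\\
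&\ge\tfrac12|\Phi(\theta)-\bar u|^2+\tfrac12d^2-5\beta-3G/m\\
&\ge\tfrac14|\Phi(\theta)-u|^2-5\beta-3G/m .
\end{aligned}
$$
This is (2). ∎

### 4.2 Proof of Theorem 1

The error never exceeds $4B^2$. By Lemma 2 we may treat the blocks as independent, at a cost of $4B^2/m\le4\lambda B^2$. Take $c_0\ge512$, so that $T\ge m/(4\tau)$ and $\lambda T\ge128$.

Write $e_n=u_n-u^*$ and $\|u\|_A^2=\langle u,Au\rangle$. Let $\mathbb E_n$ denote expectation given the first $n-1$ blocks.

**Step I: One iteration.** The recursion gives
$$\|e_{n+1}\|_{A_n}^2=\|e_n\|_{A_{n-1}}^2+\|e_n\|_{\Sigma_n}^2+2\langle e_n,g_n\rangle+\|g_n\|_{A_n^{-1}}^2 .\tag{9}$$
By stationarity and (2),
$$\mathbb E_n\|e_n\|_{\Sigma_n}^2=\|e_n\|_\rho^2,\qquad\mathbb E_n\langle e_n,g_n\rangle\le-\|e_n\|_\rho^2+20\beta+12G/m .$$

**Step II: The last term of (9).** Split $V(u_n(x),y)=V'+V''$, where $V'$ is the score term minus its conditional mean under $\rho(\cdot\mid x)$. Split $g_n=g_n'+g_n''$ accordingly. Since $A_n^{-1}\preceq A_{n-1}^{-1}$,
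$$\|g_n\|^2_{A_n^{-1}}\le2\|g_n'\|^2_{A_{n-1}^{-1}}+2\|g_n''\|^2_{A_{n-1}^{-1}} .$$

By (3), $|V''|^2\le512G^2+32|e_n(x)|^2$. The norm of $E_xA_{n-1}^{-1}E_x^*$ is bounded both by its trace and by $1/(\lambda T)$. Convexity therefore gives
$$2\|g_n''\|^2_{A_{n-1}^{-1}}\le1024\,G^2\operatorname{tr}(A_{n-1}^{-1}\Sigma_n)+\tfrac12\|e_n\|_{\Sigma_n}^2 .$$

The operators $A_n$ and $\Sigma_n$ are block diagonal, and their $q$ blocks with $|\alpha|=1$ are identical. Let $\operatorname{tr}_1$ denote the trace over one of these blocks. The vector $V'$ is centered, is supported on these coordinates, and has conditional second moment at most $400v$. Lemma 2, applied to $F=A_{n-1}^{-1/2}E_x^*V'$, gives
$$2\,\mathbb E_n\|g_n'\|^2_{A_{n-1}^{-1}}\le\frac{1600\,v}{\gamma\tau}\,\mathbb E_n\operatorname{tr}_1(A_{n-1}^{-1}\Sigma_n).$$

**Step III: Summation.** The eigenvalues of $A_{n-1}^{-1/2}\Sigma_nA_{n-1}^{-1/2}$ lie in $[0,1]$, where $x\le2\log(1+x)$. On a block with kernel $K^j$, telescoping and concavity of the log-determinant give
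$$\mathbb E\sum_{n\le T}\operatorname{tr}(A_{n-1}^{-1}\Sigma_n)\le2\,\mathbb E\log\det\Big(I+\frac1{\lambda T}\sum_{n\le T}\Sigma_n\Big)\le2\mathcal D_j(\lambda).$$

Now take expectations in (9) and sum over $n$. Since $\|e_1\|_{A_0}^2\le2\lambda TB^2$,
$$\frac1{2T}\sum_{n\le T}\mathbb E\|e_n\|_\rho^2\le2\lambda B^2+40\beta+\frac{24G}m+\frac{3200\,v\,\mathcal D_1(\lambda)}{\gamma\tau T}+\frac{2048\,JG^2}T\max_{j\le k}\mathcal D_j(\lambda).$$
Averaging the iterates, discarding coordinates and projecting onto the ball do not increase the mean squared error. Substituting $T\ge m/(4\tau)$ and $G=C_0B^k$ proves (4). ∎

### 4.3 Proof of Theorem 2

**(b)$\Rightarrow$(c)$\Rightarrow$(a).** Let $\varepsilon\le1$, and choose $r$ with $4c_0r^2=\varepsilon/3$. Apply Theorem 1 with
$$\psi=0,\qquad L=v=0,\qquad\beta=4r^2,\qquad\lambda=\varepsilon/(3c_0B^2).$$
Since $\mathcal D_j(\lambda)\le1/\lambda$, the last term of (4) is at most $\varepsilon/3$ once $m\ge C\tau B^{2k+2}$. This proves (c). Taking independent observations gives (a).

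**(a)$\Rightarrow$(b).** Suppose separation fails at a scale $r$. Let $m$ be the sample size given by (a) for $B=5R$ and $\varepsilon=r^2/64$. Fix $\kappa<\min(r,1)/4$.

Some pair $c,c'$ with $|c-c'|\ge r$ has no test. Both of its sets of laws are nonempty, since otherwise a constant test works, and $|c-c'|\le3R$. We may assume $|c|,|c'|\le3R$. This is automatic for a bounded protocol and follows by translation for an additive one.

By Lemma 1, there are finite mixtures $P$ and $P'$ with $\|P-P'\|_{TV}<2\kappa$. The components of $P$ have parameters within $\kappa$ of $c$, and those of $P'$ have parameters within $\kappa$ of $c'$.

Let $X$ be uniform on $\{1,\dots,N\}$, where $N=\lfloor\kappa^{-2}\rfloor$, and let $K(x,x')=\frac12(1+\mathbf 1\{x=x'\})$. Independently for each $x$, draw a component of $P$ according to its weight. Use this component as the conditional law at $x$, and its parameter as $f^*(x)$. Every realization is an instance, because
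$$\sum_l\|f_l^*\|_K^2\le2|c|^2+2N\kappa^2\le25R^2 .$$
Construct a second random instance from $P'$ in the same way.

When the $m$ inputs are distinct, the responses are independent with law $P$ in the first experiment and $P'$ in the second. The two laws of the sample are therefore within total variation $m^2/N+2m\kappa$.

By Markov's inequality, the learner's output $f$ satisfies $\|f-f^*\|_\rho\le r/4$ with probability at least $3/4$. With this probability, $\|f-c\|_\rho<r/2$ in the first experiment and $\|f-c'\|_\rho<r/2$ in the second. These events are disjoint, so the total variation distance is at least $1/2$. Letting $\kappa\to0$ gives a contradiction. ∎

### 4.4 Proofs of the Corollaries

*Corollary 1.* As in Section 4.3, it suffices to consider the compact set of pairs with $|c|,|c'|\le3R$ and $|c-c'|\ge r$. For such a pair, $\mathcal P_c$ and $\mathcal P_{c'}$ are disjoint compact convex sets. The Hahn–Banach theorem gives $\eta>0$ and a continuous $h$ with $|h|\le1$ such that $Ph>\eta$ on the first set and $Ph<-\eta$ on the second.

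The pairs $(\theta,P)$ in the compact graph with $Ph\le\eta$ form a compact set. Its projection misses $c$, and hence misses a neighborhood of $c$. The same argument applies at $c'$. Thus $h$ serves all pairs near $(c,c')$ with one value of $\kappa$. A finite subcover proves separation. ∎

*Corollary 2.* A regular minimum satisfies
$$F(t)-F(\theta)\ge\min(\Delta,\mu|t-\theta|^2/2).$$
For $r/2\le|c-c'|\le3R$, take $h=[\ell(c',\cdot)-\ell(c,\cdot)]/(3RL_0)$. If $|\theta-c|\le\kappa\le r/4$ and $P\in\mathcal P_\theta$, then
$$3RL_0\,Ph\ge\min(\Delta,\mu r^2/32)-L_0\kappa .\tag{10}$$
The symmetric bound holds near $c'$, so Assumption 2 holds for small $\kappa$. The score $\psi=-\nabla_t\ell/\mu$ satisfies Assumption 3 with $\beta=0$, $L=L_0/\mu$ and $v=L^2$. Take $\lambda=(\tau/m)^{2/(2+s)}$ in (4), and use $1/\gamma\le\tau$. ∎

*Corollary 3.* Let $\phi_\sigma$ be the $N(0,\sigma^2I_q)$ density. If $P\in\mathcal P_\theta$ has noise density $p$, then $P\phi_\sigma(\cdot-t)$ is within $L_0\sqrt q\,\sigma$ of $p(t-\theta)$. For a small fixed $\sigma_0$, the argument for (10) therefore verifies Assumption 2 with
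$$h=\big[\phi_{\sigma_0}(\cdot-c)-\phi_{\sigma_0}(\cdot-c')\big]/\phi_{\sigma_0}(0).$$

Take $\psi(a,y)=(2/\mu)\nabla_a\phi_\sigma(y-a)$. Its mean is $(2/\mu)(\nabla p*\phi_\sigma)(a-\theta)$, which is within $O(\sigma)$ of $(2/\mu)\nabla p(a-\theta)$. Hence Assumption 3 holds with
$$L=2L_0/\mu,\qquad\beta=O(\sigma^2),\qquad v=O(\sigma^{-q-2}).$$
In particular, $k$ does not depend on $\sigma$.

Choose $\lambda=\sigma^2=(\gamma m)^{-2/(4+q+s)}$. The first bracket in (4) is $O(B^2\lambda)$. Since $\tau/m\le(\gamma m)^{-4/5}\le\lambda^2$ and $\mathcal D_j(\lambda)\le1/\lambda$, the last term is $O(B^{2k}\lambda)$. The condition $\lambda\ge c_0\tau/m$ holds for large $\gamma m$. Finally, $p(0)-p(t)\le L_0|t|^2/2$ gives the bound on the modal risk. ∎

### 4.5 Proof of Theorem 3

We use the orthogonality argument of Blum et al. (1994).

**Step I: The protocols.** Put $N=7n$. For $|\theta|\le1/N$, let $P_{n,\theta}$ be the law of $Y=(n,\xi)$, where $\xi\in[0,2\pi)$ has density
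$$\frac1{2\pi}\Big(1+\frac14\sum_{\omega\in\{N,N+1\}}\cos\big(\omega(\xi-N\theta)\big)\Big).$$
The $n$-th protocol has $\mathcal P_\theta=\{P_{n,\theta}\}$. The ratio of the two Fourier coefficients determines $e^{iN\theta}$, and hence $\theta$. The function $\psi(a,y)=16N^{-2}\sin(N\xi-N^2a)$ has mean $2N^{-2}\sin(N^2(\theta-a))$. It is a local score with $2r=N^{-2}$ and $\beta=0$.

Suppose the union over $n$ were not separated. By Lemma 1, there would be two sequences of mixtures whose total variation distance tends to zero and whose parameters tend to distinct limits $\theta,\theta'$. Say $\theta\ne0$. The first sequence then eventually involves only finitely many $n$. Along a subsequence, one value of $n$ has probability bounded away from zero. Conditioning on it and passing to the limit gives $P_{n,\theta}=P_{n,\theta'}$, a contradiction. So the union, and with it each protocol, is separated.

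**Step II: The instances.** Let $d=\lfloor B^2\rfloor$ and $K(x,x')=\langle x,x'\rangle/d$. Let the coordinates $X_1,\dots,X_d$ be independent. Each is the sum of two independent uniform variables, on $[-\pi/N,\pi/N]$ and on $[-\pi/(N+1),\pi/(N+1)]$. Then $|X_j|\le2\pi/N$, and $\mathbb Ee^{i\omega X_j}=0$ for both frequencies $\omega$.

For each $n$-element set $S\subset\{1,\dots,d\}$, put $f_S(x)=N^{-1}\sum_{j\in S}x_j$. Since $|f_S|\le1/N$ and $\|f_S\|_K^2\le dn/N^2\le B^2$, this defines an instance $\rho_S$. Let $\varepsilon_n=\operatorname{Var}(X_1)/(4N^2)$. Distinct targets have squared distance at least $8\varepsilon_n$, so no function has error at most $\varepsilon_n$ for two of them.

**Step III: Counting queries.** Let $\rho_0$ have the same covariates and an independent uniform $\xi$. Write $d\rho_S/d\rho_0=1+\Lambda_S$, so that $|\Lambda_S|\le1$. For $S\ne S'$, integrating over a coordinate in $S\setminus S'$ shows that $\Lambda_S$ and $\Lambda_{S'}$ are orthogonal in $L^2(\rho_0)$. By Bessel's inequality, each query $g$ has $|\rho_Sg-\rho_0g|>\zeta$ for at most $\zeta^{-2}$ sets $S$.

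Let the oracle answer $\rho_0g$ whenever this is permitted, and $\rho_Sg$ otherwise. For fixed internal randomness, all but $N_{\rm q}\zeta^{-2}$ sets produce the same transcript. The resulting output succeeds for at most one of them. Averaging over the randomness gives $\frac12\binom dn\le N_{\rm q}\zeta^{-2}+1$. ∎

## 5 Conclusions

For well-specified kernel regression under a bounded or additive protocol, pairwise testability decides both statistical learnability and polynomial-time learnability at fixed accuracy. A locally valid score makes the algorithm fully polynomial, however many spurious optima the original objective has. The exponent is not explicit and can be large, and Theorem 3 shows that it cannot be universal for statistical query algorithms. A local score is sufficient for an exponent independent of the accuracy, but we do not have a necessary and sufficient condition. That question, and the extension to misspecified targets, remain open.

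## References

Aronszajn, N. 1950. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Birgé, L. 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Blum, A.; Furst, M.; Jackson, J.; Kearns, M.; Mansour, Y.; and Rudich, S. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Calandriello, D.; Lazaric, A.; and Valko, M. 2017. Second-order kernel online convex optimization with adaptive sketching. *ICML*.

Compton, S.; and Schramm, T. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I.; Park, J.; and Tzamos, C. 2021. ReLU regression with Massart noise. arXiv:2109.04623.

Dudík, M.; Hofmann, K.; Schapire, R.; Slivkins, A.; and Zoghi, M. 2015. Contextual dueling bandits. *COLT*.

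Feng, Y.; Fan, J.; and Suykens, J. 2020. A statistical learning approach to modal regression. *J. Mach. Learn. Res.* 21.

Gneiting, T. 2011. Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106.

Goel, S.; Kanade, V.; Klivans, A.; and Thaler, J. 2017. Reliably learning the ReLU in polynomial time. *COLT*.

Gong, T.; Dong, Y.; Chen, H.; Feng, W.; Dong, B.; and Li, C. 2022. Regularized modal regression on Markov-dependent observations: a theoretical assessment. *AAAI*. arXiv:2112.04779.

Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69.

Heinrich, C. 2014. The mode functional is not elicitable. *Biometrika* 101.

Juditsky, A.; and Nemirovski, A. 2019. Signal recovery by stochastic optimization. *Autom. Remote Control* 80.

Kakade, S.; Kalai, A.; Kanade, V.; and Shamir, O. 2011. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

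Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

Kraft, C. 1955. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2.

Lasserre, J. B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.

Loh, P.-L. 2017. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45.

Mei, S.; Bai, Y.; and Montanari, A. 2018. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Ota, H.; Kato, K.; and Hara, S. 2019. Quantile regression approach to conditional mode estimation. arXiv:1811.05379.

Shalev-Shwartz, S.; Shamir, O.; and Sridharan, K. 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.

Steinwart, I.; Hush, D.; and Scovel, C. 2009. Optimal rates for regularized least squares regression. *COLT*.

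Wang, X.; Chen, H.; Cai, W.; Shen, D.; and Huang, H. 2017. Regularized modal regression with applications in cognitive impairment prediction. *NeurIPS*.

Yao, W.; and Li, L. 2014. A new regression model: modal linear regression. *Scand. J. Statist.* 41.

Yu, B. 1994. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

Zhu, L.; Lee, J.; and Xie, Y. 2025. Beyond maximum likelihood: variational inequality estimation for generalized linear models. arXiv:2511.03087.
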